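# Personalized PageRank on Simple Graphs: The Power and the Limit of Variance Reduction

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

With $M$ random-walk steps, Monte Carlo sampling estimates a personalized PageRank (PPR) vector with variance $O(1/(\alpha M))$, where $\alpha$ is the decay parameter. Power iterations can improve the estimate, but each one reads all $m$ edges. We determine how much variance can be removed without reading the graph. For simple unweighted undirected graphs with $n$ nodes and $n/\sqrt\alpha\le M\le n^2$, we give an $\tilde O(M)$-time estimator with mean squared error $\tilde O(n/(\alpha M^2)+\alpha/M)$. We prove that this is optimal up to logarithmic factors when $C/n\le\alpha\le0.01$ and $M\le cm$, for absolute constants $c$ and $C$. On directed graphs, in the same range, no algorithm improves the worst-case Monte Carlo error by more than a constant factor.

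For these values of $\alpha$ and every accuracy $\epsilon$ below a small constant, we also determine the time complexity of PPR computation on both graph classes, up to logarithmic factors. We do so for $L1$-error and for relative error above any threshold $\mu\in[\alpha/n,1/n]$. At the standard threshold $\mu=1/n$, the complexity on undirected graphs is
$$\tilde\Theta\Big(\min\Big\{m,\ \frac{n}{\epsilon\sqrt\alpha}+\min\Big\{\frac n{\epsilon^2},\frac{\sqrt{\alpha mn}}{\epsilon}\Big\}\Big\}\Big).$$

## 1 INTRODUCTION

An $\alpha$-random walk starts at a node drawn from a distribution $\sigma$. At each node it either stops, with probability $\alpha$, or moves to a uniform out-neighbor. The distribution of its last node is the PPR vector $\pi_\sigma$. Clustering and graph learning use this vector with small $\alpha$, where walks are long and sampling is expensive.

Liao et al. [1] traced this expense to the variance of Monte Carlo estimators. They proposed to apply power iterations after sampling and to let earlier samples guide later ones. Their experiments show large gains at $\alpha=0.01$, which raises the question of how much variance reduction is possible for a given amount of work.

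If the budget allows reading the graph, Laplacian solvers give high precision in nearly linear time [2, 3]. The question is therefore about smaller budgets, where even one power iteration is unaffordable. The known tight bounds for this range treat $\alpha$ and the relative error as constants [4, 5, 6], although these are the two parameters that variance reduction is meant to address. Table 1 gives our answer.

**Table 1: Optimal worst-case bounds for simple unweighted graphs, up to logarithmic factors.** Here $C/n\le\alpha\le0.01$, $\epsilon\le\epsilon_0$ and $n\le m\le n^2$, where $c,C,\epsilon_0$ are absolute constants.

| | undirected | directed |
|---|---|---|
| mean squared error with budget $M\in[n/\sqrt\alpha,\,cm]$ | $\frac{n}{\alpha M^2}+\frac\alpha M$ | $\frac1{\alpha M}$ |
| time for $L1$-error $\epsilon$ | $\min\{m,\ \frac n{\epsilon\sqrt\alpha}+\frac{\alpha n}{\epsilon^2}\}$ | $\min\{m,\frac n{\alpha\epsilon^2}\}$ |
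| time for relative error $\epsilon$ above $\mu\in[\frac\alpha n,\frac1n]$ | $\min\{m,\ \frac1\epsilon\sqrt{\frac n{\alpha\mu}}+\min\{\frac1{\mu\epsilon^2},\frac1\epsilon\sqrt{\frac{\alpha m}\mu}\}\}$ | $\min\{m,\frac1{\alpha\mu\epsilon^2}\}$ |

To our knowledge, the right column was also the best previous worst-case upper bound for undirected graphs. For example, take $m=\Theta(n^2)$, $\mu=1/n$ and $\alpha=\epsilon=n^{-1/3}$. The time drops from $\tilde O(n^2)$ to $\tilde O(n^{3/2})$ for $L1$-error and to $\tilde O(n^{5/3})$ for relative error. Our contributions are as follows.

**A new estimator.** We keep the walk-then-propagate order of [1], but propagate exactly only inside a small *core*. A walk started outside the core cannot concentrate on any node, so one long walk is worth many samples. Outside the core we perform a single sampled power iteration, with rates chosen by a pilot sample. The resulting variance decays as $1/M^2$, instead of $1/M$, until $M$ reaches $n/\alpha^2$.

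**Matching lower bounds.** Every term in Table 1 is necessary, even for a single source and for adaptive, biased algorithms. In particular, the optimal error on undirected graphs is not monotone in $\alpha$.

**A separation.** On directed graphs, the better of plain Monte Carlo and reading the whole graph is optimal up to logarithmic factors, even when in-neighbor queries are allowed.

## 2 PRELIMINARIES

Graphs are simple and unweighted, and every node has an outgoing edge. An algorithm knows $V$ and $\sigma$. In unit time it can query a degree or the $i$-th neighbor of a node. Our lower bounds also allow adjacency tests and in-neighbor queries. Arithmetic has unit cost.

We assume $\alpha\le1/2$ and put $\gamma=1-\alpha$. The symbols $\lesssim,\gtrsim,\asymp$ hide absolute constants, and $\tilde O$ hides powers of $\log(n/(\alpha\epsilon\mu))$. For a random vector, $Var[\mathbf x]=\sum_tVar[\mathbf x(t)]$. The mean squared error of an estimate $\hat\pi$ is $E\|\hat\pi-\pi_\sigma\|_2^2$.

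**Definition 2.1.** An estimate $\hat\pi$ has $(\epsilon,\mu)$-error if $|\hat\pi(t)-\pi_\sigma(t)|\le\epsilon\pi_\sigma(t)$ whenever $\pi_\sigma(t)\ge\mu$. It has $L1$-error $\epsilon$ if $\|\hat\pi-\pi_\sigma\|_1\le\epsilon$. Unless stated otherwise, algorithms must succeed with probability $2/3$.

### 2.1 Basic Tools

Consider an undirected graph with adjacency matrix $A$, degrees $d_u$, degree matrix $D$ and $P=AD^{-1}$. Let $\mathrm{vol}(Z)=\sum_{u\in Z}d_u$. We write $\pi$ for $\pi_\sigma$, $\pi_u$ for the vector with source $u$, and $\bar\pi$ for the vector with uniform source. Put $v=D^{-1}\pi$. The equation $\pi=\alpha\sigma+\gamma P\pi$ gives
$$\gamma(D-A)v=\alpha(\sigma-\pi),\qquad\sum_{u\sim t}\big(v(u)+v(t)\big)\le3\pi(t).\tag{1}$$
Reversing walks gives $\pi_u(x)/d_x=\pi_x(u)/d_u$.

**Lemma 2.2** ([7]). *If $S$ is a sum of independent nonnegative variables $Y_i$, then*
$$\Pr[S\le ES/2]\le\exp\Big(-\frac{(ES)^2}{8\sum_iEY_i^2}\Big).$$

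For a nonnegative combination of independent Poisson variables, subdividing them and taking a limit replaces $\sum_iEY_i^2$ by $Var[S]$.

**Lemma 2.3** ([2, 3]). *A symmetric diagonally dominant system with $q$ nonzero entries can be solved to relative energy-norm error $\zeta$ in expected time $q\log^{O(1)}q\cdot\log(1/\zeta)$. On any directed graph, $\pi_\sigma$ can be computed to additive error $\zeta$, with high probability, in time $m\log^{O(1)}(n/(\alpha\zeta))$.*

### 2.2 The State-of-the-art Bounds

The endpoints of $T$ walks give an unbiased estimator with variance at most $1/T$, at expected cost $T/\alpha$ [8]. Hence $T=O(n/\epsilon^2)$ walks suffice for $L1$-error $\epsilon$. By the Chernoff bound, $T=\tilde O(1/(\mu\epsilon^2))$ walks suffice for $(\epsilon,\mu)$-error. Together with Lemma 2.3, this proves the directed upper bounds in Table 1. The worst-case bounds of FORA [9], SpeedPPR [10] and the algorithms of [1] do not improve on these by more than logarithmic factors.

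## 3 A NEW α-RANDOM WALK ESTIMATOR

In this section the graph is undirected and $n/\sqrt\alpha\le M\le n^2$. Set
$$K=M/n,\qquad L=\lceil C\log n\rceil,\qquad T=\lceil\alpha ML\rceil,$$
where $C$ is a large constant. Note that $K\ge1/\sqrt\alpha$ and $\alpha M\ge1$.

### 3.1 Variance Analysis of Visit Counts

We use every node that a walk visits, as in the complete-path estimator of [8].

**Lemma 3.1.** *Let $f\ge0$, let $X_0,\dots,X_\tau$ be an $\alpha$-random walk from $\sigma$, and let $Y=\alpha\sum_if(X_i)$. Then $EY=\langle f,\pi_\sigma\rangle$ and*
$$EY^2\le2\,EY\cdot\max_{u:f(u)>0}\langle f,\pi_u\rangle.$$

*Proof.* The expected number of visits to $u$ is $\pi_\sigma(u)/\alpha$. For the second moment, use $Y^2\le2\sum_i\alpha f(X_i)\sum_{j\ge i}\alpha f(X_j)$ and apply the Markov property at time $i$. □

The next lemma bounds the maximum above. It uses both that the graph is undirected and that it is simple.

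**Lemma 3.2.** *For all nodes $u,t$, we have $\pi_u(t)\le\alpha\mathbf 1[t=u]+n\bar\pi(u)/d_u$.*

*Proof.* Each node occurs at most once among the neighbors of $t$, so
$$\pi_u(t)-\alpha\mathbf 1[t=u]=\gamma\sum_{x\sim t}\frac{\pi_u(x)}{d_x}\le\sum_{x\in V}\frac{\pi_x(u)}{d_u}=\frac{n\bar\pi(u)}{d_u}.\qquad□$$

Call $Z\subseteq V$ a *core* if $\mathrm{vol}(Z)\le11M$ and every node $u$ of $U=V\setminus Z$ satisfies
$$d_u>K,\qquad v(u)\le2/M,\qquad\pi_u(t)\le\alpha\mathbf 1[t=u]+2/K\ \text{ for all }t.\tag{2}$$

**Algorithm 1: FindCore**

1. Put every node of degree at most $K$ into $Z$.
2. Let each node draw $L$ independent uniform neighbors. Add every $u$ that is drawn at least $Ld_u/(2K)$ times.
3. Run $T$ walks from $\omega=(\sigma+\vec1/n)/2$. Add every $u$ that is visited at least $Ld_u/2$ times.

**Lemma 3.3.** *Algorithm 1 takes expected time $O(ML)$ and returns a core with probability at least $1-n^{-10}$.*

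*Proof.* The time bound is immediate. Lines 1 and 2 add volume at most $M$ and $2M$. With probability $1-e^{-\Omega(L)}$, the walks make at most $2T/\alpha\le4ML$ visits, and then Line 3 adds volume at most $8M$.

By Lemma 3.2, it remains to show that every $u$ with $d_u>K$ and $\pi_\omega(u)\ge d_u/M$ is added. Let $\beta=P^2(u,u)=d_u^{-1}\sum_{x\sim u}d_x^{-1}$.

If $\beta\ge1/K$, Line 2 draws $u$ at least $Ld_u/K\ge L$ times in expectation. By Lemma 2.2, it fails to add $u$ with probability at most $e^{-L/8}$.

Suppose $\beta<1/K$. The spectral decomposition of $D^{-1/2}AD^{-1/2}$ gives $P^k(u,u)\le\beta$ for $k\ge2$, and $P(u,u)=0$. Thus $\pi_u(u)/\alpha\le1+1/(\alpha K)\le2K$. Line 3 visits $u$ at least $Ld_u\ge LK$ times in expectation. By Lemmas 3.1 and 2.2, it fails to add $u$ with probability at most $e^{-L/32}$. A union bound finishes the proof. □

For the rest of the analysis, fix a core $Z$.

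### 3.2 Variance Reduction by Propagation in the Core

Run $T$ fresh walks from $\sigma$. For $u\in U$, let $y(u)$ be $\alpha/T$ times the number of visits to $u$. Extend $y$ to $Z$ by solving
$$y(z)=\alpha\sigma(z)+\gamma(Py)(z)\qquad(z\in Z).\tag{3}$$
This is the limit of power iterations restricted to $Z$. Let $y'=\alpha\sigma+\gamma Py$ be the result of one further, full power iteration. Then $y'=y$ on $Z$.

**Lemma 3.4.** *We have $Ey'=\pi$ and $Var[y'(t)]\le4\pi(t)\,n/(\alpha M^2)$ for every $t$.*

*Proof.* We can write $y'=B\sigma+Fy_U$, where $B$ and $F$ are nonnegative matrices that do not depend on $\sigma$. For every source distribution $\sigma'$, the vector $\pi_{\sigma'}$ satisfies the corresponding equation (3). Therefore
$$\pi_{\sigma'}=B\sigma'+F(\pi_{\sigma'})_U.$$
Since $Ey_U=\pi_U$, this proves unbiasedness.

Now take $\sigma'=\mathbf e_u$ with $u\in U$. Then $B\sigma'=\alpha\mathbf e_u$, so $F(\pi_u)_U=\pi_u-\alpha\mathbf e_u$. By (2), each entry of this vector is at most $2/K$. Apply Lemma 3.1 to row $t$ of $F$, extended by zero on $Z$. It gives $Var[y'(t)]\le4\pi(t)/(KT)$, and $KT\ge\alpha M^2/n$. □

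### 3.3 Variance Reduction by a Sampled Power Iteration

Computing $y'$ would take time $O(m)$, so we estimate it. Put $w=D^{-1}y$ and $\delta_{ut}=w(u)-w(t)$. For $t\in U$, let $N_U(t)$ be the set of its neighbors in $U$. Then
$$y'(t)=\alpha\sigma(t)+\gamma\Big(\sum_{z\in Z,\,z\sim t}w(z)+|N_U(t)|\,w(t)+\Delta_t\Big),\qquad\Delta_t=\sum_{u\in N_U(t)}\delta_{ut}.\tag{4}$$
A scan of the adjacency lists of $Z$ determines everything except the sums $\Delta_t$. Sampling the differences $\delta_{ut}$ helps because $v$ varies slowly along edges when $\alpha$ is small.

In a *sampling round*, each $u\in U$ draws $\mathrm{Poisson}(K+My(u))$ uniform neighbors. The expected cost is $O(M)$. Given $y$, the edges inside $U$ are drawn independent Poisson numbers of times, with means
$$q_{ut}=K/d_u+K/d_t+Mw(u)+Mw(t).$$
Let $\eta=\alpha m/M^2$ and $\theta_t=\eta\,y(t)+1/M^2$. The value of $m$ is obtained from $n$ degree queries.

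**Algorithm 2: CorePW**

1. Compute $y$ as in Section 3.2, and set $\rho_t=0$ for all $t\in U$.
2. If $K\ge1/\alpha$ and $M\ge\alpha m$, run a pilot sampling round with edge counts $c_{ut}$. Set $\rho_t=\theta_t^{-1}\sum_{u\in N_U(t)}c_{ut}\delta_{ut}^2/q_{ut}$.
3. Run a fresh sampling round.
4. For each $t\in U$ with $\rho_t\ge1$, compute $\Delta_t$ exactly.
5. For each other $t\in U$, draw $\mathrm{Poisson}(\rho_td_t)$ more uniform neighbors of $t$. Let $c'_{ut}$ count the draws of edge $ut$ among these and in Line 3. Estimate $\Delta_t$ by $\sum_{u\in N_U(t)}c'_{ut}\delta_{ut}/(q_{ut}+\rho_t)$.
6. Return $\hat\pi$, equal to $y$ on $Z$ and to the resulting value of (4) on $U$.

Given $y$ and the pilot round, the estimate of $\Delta_t$ is unbiased. Its variance is at most $V_t(\rho_t)$, where
$$V_t(\rho)=\sum_{u\in N_U(t)}\frac{\delta_{ut}^2}{q_{ut}+\rho}.$$
Write $\xi=w-v$. For $u\in U$, Lemma 3.1 gives
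$$E\,\xi(u)^2\le\frac{2v(u)\pi_u(u)}{\alpha Md_u}.\tag{5}$$

**Lemma 3.5.** *There are numbers $0\le R_t\le3\pi(t)$ with $\sum_tR_t\lesssim\alpha\log n$ such that*
$$EV_t(0)\lesssim\pi(t)\frac n{\alpha M^2}+\frac{R_t}M.$$

*Proof.* Define
$$r_{ut}=\frac{(v(u)-v(t))^2}{v(u)+v(t)+2/n^2},\qquad R_t=\sum_{u\sim t}r_{ut}.$$
By (1), $R_t\le3\pi(t)$.

Consider an edge $ut$ inside $U$. If $|\xi(u)|+|\xi(t)|\ge(v(u)+v(t))/2$, then $|\delta_{ut}|\le3(|\xi(u)|+|\xi(t)|)$. Otherwise $w(u)+w(t)\ge(v(u)+v(t))/2$, and hence $q_{ut}\ge\frac M2(v(u)+v(t)+2/n^2)$. In both cases,
$$\frac{\delta_{ut}^2}{q_{ut}}\le\frac{18}K\big(d_u\xi(u)^2+d_t\xi(t)^2\big)+\frac{4r_{ut}}M.$$
Take expectations using (5) with $\pi_u(u)\le1$, and sum over $u$ using (1). This gives the bound on $EV_t(0)$.

Finally, let $f=\ln(1+n^2v)$ entrywise. The inequality $(a-b)(\ln a-\ln b)\ge2(a-b)^2/(a+b)$ and (1) give
$$\sum_tR_t\le\sum_{ut\in E}(v(u)-v(t))(f(u)-f(t))=\frac\alpha\gamma\langle f,\sigma-\pi\rangle\le2\alpha\ln(1+n^2).\qquad□$$

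### 3.4 Variance Reduction Using Pilot Samples

Lemma 3.5 controls the total variance, but an individual node may still have $R_t\asymp\pi(t)$. The pilot round finds such nodes and gives them more samples. In this subsection, assume that the condition in Line 2 holds.

**Lemma 3.6.** $E[V_t(\rho_t)\mid y]\le10\,\theta_t$.

*Proof.* We show that $\Pr[V_t(\rho_t)>\lambda\theta_t\mid y]\le e^{-\lambda/8}$ for $\lambda\ge2$. Integrating over $\lambda$ then gives the claim.

There is nothing to prove if $V_t(0)\le\lambda\theta_t$. Otherwise choose $\rho^*>0$ with $V_t(\rho^*)=\lambda\theta_t$, and put
$$X=\sum_{u\in N_U(t)}c_{ut}\frac{\delta_{ut}^2}{q_{ut}(q_{ut}+\rho^*)}\le\frac{\theta_t\rho_t}{\rho^*}.$$
Its mean is $\lambda\theta_t$. Since $|\delta_{ut}|\le q_{ut}/M$, the coefficient of each $c_{ut}$ is at most $1/M^2\le\theta_t$. Thus $Var[X]\le\theta_tEX$. By Lemma 2.2, $X>\theta_t$ except with probability $e^{-\lambda/8}$. When $X>\theta_t$, we have $\rho_t>\rho^*$ and so $V_t(\rho_t)\le\lambda\theta_t$. □

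**Lemma 3.7.** *The extra work in Lines 4 and 5 satisfies $E\sum_{t\in U}d_t\min\{1,\rho_t\}\lesssim M$.*

*Proof.* On a component that $\sigma$ does not meet, all $\rho_t$ are zero. We ignore these components, so that $v>0$.

Since $\eta\le1/M$, we have $\theta_t\ge\eta(y(t)+1/M)$. Also $\pi_t(t)\le3\alpha$ for $t\in U$, by (2) and $K\ge1/\alpha$. If $\pi(t)\ge2/M$, Lemmas 3.1 and 2.2 give $\Pr[y(t)\le\pi(t)/2]\le e^{-L/24}$. Therefore $\theta_t\ge\eta\pi(t)/2$ for all $t\in U$, except with probability $ne^{-L/24}$. The work never exceeds $2m$, so its expectation is at most
$$1+\frac2\eta\sum_{t\in U}\frac1{v(t)}\sum_{u\in N_U(t)}E\,\delta_{ut}^2.$$

We use $\delta_{ut}^2\le2(v(u)-v(t))^2+4\xi(u)^2+4\xi(t)^2$. By (5) and $d_u>K\ge1/\alpha$, we have $E\,\xi(u)^2\le6\alpha v(u)/M$. By (1), the terms involving $\xi$ therefore contribute $O(\alpha m/M)$ to the double sum.

For the remaining term, take the inner product of (1) with the vector $1/v$:
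$$\sum_{ut\in E}\frac{(v(u)-v(t))^2}{v(u)v(t)}=\frac\alpha\gamma\sum_t\frac{\pi(t)-\sigma(t)}{v(t)}\le4\alpha m.$$
As $v(u)\le2/M$ on $U$, this term also contributes $O(\alpha m/M)$. The total is $O(1+\alpha m/(\eta M))=O(M)$. □

### 3.5 Accuracy and Running Time

In the variables $w$, equation (3) is a symmetric diagonally dominant system with $O(M)$ nonzero entries and eigenvalues in $[\alpha,2n]$. Its solution affects no sampling rate. By Lemma 2.3, a numerical solution computed in expected time $\tilde O(M)$ changes each output entry by at most $n^{-10}$. This is negligible in every bound below.

**Theorem 3.8.** *Let the graph be simple and undirected, let $n/\sqrt\alpha\le M\le n^2$, and let $Z$ be a core. Algorithm 2 takes expected time $\tilde O(M)$. Apart from the numerical error just described, its output is unbiased and satisfies*
$$Var[\hat\pi]\lesssim\frac n{\alpha M^2}+\frac{\alpha\log n}M,\tag{6}$$
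$$Var[\hat\pi(t)]\lesssim\pi(t)\Big(\frac n{\alpha M^2}+\min\Big\{\frac1M,\frac{\alpha m}{M^2}\Big\}\Big)+\frac1{M^2}\quad\text{for every }t.\tag{7}$$

*Proof.* The walks, the linear solve and the sampling rounds cost $\tilde O(M)$, and Lemma 3.7 bounds the remaining work.

We have $E[\hat\pi\mid y]=y'$, so $\hat\pi$ is unbiased. On $Z$, Lemma 3.4 bounds the variance. On $U$,
$$Var[\hat\pi(t)]\le Var[y'(t)]+EV_t(\rho_t).$$
Since $V_t(\rho_t)\le V_t(0)$, Lemmas 3.4 and 3.5 give (6). They also give (7) with $1/M$ in place of the minimum.

If $K<1/\alpha$, then $1/M\le n/(\alpha M^2)$. If $M<\alpha m$, the minimum equals $1/M$. In the remaining case the pilot round is run, and Lemma 3.6 gives $EV_t(\rho_t)\le10(\eta\pi(t)+1/M^2)$. □

**Corollary 3.9.** *The undirected upper bounds in Table 1 hold for all $\alpha\le1/2$ and $\epsilon<1$. The $(\epsilon,\mu)$-error guarantee holds with probability at least $1-1/n$.*

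*Proof.* Run Algorithms 1 and 2 and clip the output to $[0,1]$. Failure to find a core adds at most $n^{-9}$ to the mean squared error, so (6) gives the first row.

For the second row, use $E\|\hat\pi-\pi\|_1\le\sqrt{n\,E\|\hat\pi-\pi\|_2^2}$ and Markov's inequality, with $M$ a large multiple of $n/(\epsilon\sqrt\alpha)+\alpha n\log n/\epsilon^2$.

For the third row, let $M$ be a large multiple of
$$\frac1\epsilon\sqrt{\frac n{\alpha\mu}}+\min\Big\{\frac1{\mu\epsilon^2},\frac1\epsilon\sqrt{\frac{\alpha m}\mu}\Big\}.$$
The first summand is at least $n/\sqrt\alpha$ because $\mu\le1/n$. It is at least $1/(\epsilon\mu)$ because $\mu\ge\alpha/n$. By (7) and Chebyshev's inequality, each node with $\pi(t)\ge\mu$ is estimated within relative error $\epsilon$ with probability $3/4$. Take entrywise medians of $O(\log n)$ runs of Algorithm 2.

Whenever the required $M$ exceeds $m$, use Lemma 2.3 instead. □

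## 4 MATCHING LOWER BOUNDS

In this section $C/n\le\alpha\le0.01$, $\epsilon\le\epsilon_0$ and $n\le m\le n^2$. The hard graphs have at most $n$ nodes, at most $m$ edges and a single source. We may assume that $m/n^2$ is below any fixed constant, since this changes each bound only by a constant factor. The constants $C$ and $\epsilon_0$ are chosen last.

Each graph encodes a string $x$ of independent Bernoulli($p$) bits, where $p\le\alpha/2$. Degrees do not depend on $x$, and any query can be answered by reading one bit. We write $|x|$ for the number of ones.

### 4.1 The Error Caused by Unread Bits

Let the index set $I$ of the bits be split into blocks of size $s$. Assign to each *target* $t$ a block $S_t$, using all blocks equally often. Let $F_t(x)$ be the quantity to be estimated.

**Lemma 4.1.** *There are absolute constants $c_0,C_0>0$ with the following property. Suppose $ps\ge C_0$. For each $t$, let $\mathcal G_t$ be a downward-closed set of strings with probability at least $0.99$. Suppose that raising a bit of $S_t$ increases $F_t$ by at least $\lambda$ whenever the new string is in $\mathcal G_t$.*

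*If an algorithm reads at most $|I|/200$ bits in expectation, then its error at a uniformly random target exceeds $c_0\lambda\sqrt{ps}$ with probability at least $0.97$. With probability at least $0.9$, this happens for at least half of the targets.*

*Proof.* By Markov's inequality, more than half of $S_t$ is read with probability at most $0.01$. Suppose this does not happen. Condition on $t$, on the algorithm's coins and observations, and on all bits outside $S_t$. The unread bits are still independent Bernoulli($p$) variables.

Consider the completions that lie in $\mathcal G_t$ and make the error at most $c_0\lambda\sqrt{ps}$. Any chain in the Boolean cube contains at most $2c_0\sqrt{ps}+1$ of them. A random completion can be generated by choosing a uniform maximal chain and, independently, a binomial level on it. Each level has probability $O(1/\sqrt{ps})$. These completions therefore have probability at most $0.01$ for suitable $c_0,C_0$.

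Adding the probability that $x\notin\mathcal G_t$ proves the first claim. The second follows from Markov's inequality. □

We take $C_0$ large enough that, with probability $0.99$, the numbers of ones in the block of a target and in its copy of the graph below are within a factor $3/2$ of their means. We call such strings *typical*.

### 4.2 Hard Undirected Graphs

Start with $K_{a,b}$, where $16$ divides $a$ and $b$. Call its $a$ nodes of degree $b$ *hubs* and its other $b$ nodes *spokes*. Fix a hub $z$.

Replace each node $u$ by two nodes $u_0,u_1$, which lie on *sheets* 0 and 1. A hub $h$ and a spoke $\ell$ are joined by the edges $h_0\ell_0,h_1\ell_1$ if $x_{h\ell}=0$, and by the *crossing* edges $h_0\ell_1,h_1\ell_0$ if $x_{h\ell}=1$. Only pairs with $h\equiv\ell\pmod{16}$ and $h\ne z$ carry a random bit; all others have $x_{h\ell}=0$. The source is $z_0$, and the targets are the hubs $t_1$ with $t\neq z$.

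Optionally we attach a *drain*. It consists of $N\ge a$ drain hubs and $b'-b\ge0$ further nodes. Each drain hub is adjacent to all spokes on sheet 1 and to all the further nodes.

Let $g=(D-\gamma A)^{-1}$, so that $v=\alpha g\mathbf e_{z_0}$. Let $p_k(y,u)$ denote the $k$-step transition probability, so that $g(y,u)=\sum_k\gamma^kp_k(y,u)/d_u$. On every edge, the product of the two degrees is at least $ab$. Conditioning on the last step gives $p_k(y,u)/d_u\le1/(ab)$ for $k\ge1$. Hence
$$0\le g(y,u)-\frac{\mathbf 1[y=u]}{d_u}\le\frac1{\alpha ab}.\tag{8}$$
Put $q=|x|/(ab)$ and $\mathcal G=\{x:q\le\alpha/20\}$. Typical strings lie in $\mathcal G$.

**Lemma 4.2.** *For $x\in\mathcal G$ and nodes $y,u$ of $K_{a,b}$,*
$$g(y_0,u_0)-g(y_0,u_1)\ge\frac{\mathbf 1[y=u]}{d_{u_0}}+\frac1{4\alpha ab}.$$
*In particular, $\frac1{4ab}\le v(u_0)-v(u_1)\le\frac1{ab}$ for $u\ne z$.*

*Proof.* The graph is bipartite, so only one parity of $k$ contributes. Until its first crossing, the walk from $y_0$ is a walk on $K_{a,b}$, whose successive positions are independent and uniform on alternating sides.

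Let $k\ge2$ have the right parity. The walk on $K_{a,b}$ is at $u$ with probability $d_{u_0}/(ab)$. Given this, its first and last steps each cross with probability at most $1/16$, and each other step crosses with probability $q$. Thus
$$p_k(y_0,u_0)/d_{u_0}\ge(7/8-kq)/(ab).$$

To reach $u_1$, the walk must cross. A first crossing at step $k$ contributes at most $1/(16ab)$ to $p_k(y_0,u_1)/d_{u_1}$. An earlier first crossing has probability at most $1/16+kq$, and conditioning on the last step multiplies this by at most $1/(ab)$.

The difference at step $k$ is therefore at least $(3/4-2kq)/(ab)$. At $k=1$ it is at least $-1/(ab)$. The terms with $k\ge1$ sum to at least
$$\frac1{ab}\Big(-1+\frac{3\gamma^3}{4(1-\gamma^2)}-\frac{2q}{\alpha^2}\Big)\ge\frac{-0.01+0.36-0.1}{\alpha ab}=\frac1{4\alpha ab}.$$
The upper bound on $v(u_0)-v(u_1)$ follows from (8). □

**Lemma 4.3.** *Raise the bit $x_{h\ell}$, and suppose the new string is in $\mathcal G$. Let $t_1$ be a target.*

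1. *Without a drain, $\pi(t_1)$ increases by at least $\gamma/(8\alpha a^2b)$.*
2. *If $h=t$, and either there is no drain or $\alpha a\ge10$, then $\pi(t_1)$ increases by at least $\gamma/(8ab)$.*
3. *The entry $g(z_0,z_0)$ does not increase.*

*Proof.* Primes refer to the new graph. The identity $v'-v=\gamma g'(A'-A)v$ reads
$$\begin{aligned}v'(y)-v(y)={}&\gamma\big(g'(y,h_1)-g'(y,h_0)\big)\big(v(\ell_0)-v(\ell_1)\big)\\&+\gamma\big(g'(y,\ell_1)-g'(y,\ell_0)\big)\big(v(h_0)-v(h_1)\big).\end{aligned}$$
For $y=z_0$, Lemma 4.2 gives claim 3.

Now take $y=t_1$, and recall that $\pi(t_1)=bv(t_1)$. Without a drain the two sheets are interchangeable, so Lemma 4.2 bounds all four factors from below. This gives claims 1 and 2. With a drain and $h=t$, inequality (8) and Lemma 4.2 bound the increase from below by
$$b\gamma\Big[\Big(\frac1b-\frac1{\alpha ab}\Big)\frac1{4ab}-\frac1{\alpha a^2b^2}\Big]\ge\frac\gamma{8ab}.\qquad□$$

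We also use $r$ independent copies without drains. If $r>1$, the source is a new node $o$ adjacent to $z_0$ in every copy.

**Lemma 4.4.** *Suppose an algorithm makes at most a sufficiently small constant times $rab$ queries in expectation. The conclusions of Lemma 4.1 hold with the following errors:*
$$\gtrsim\frac{\sqrt{pab}}{r\alpha a^2b}\quad\text{if there is no drain and }pab\ge32C_0,\tag{9}$$
$$\gtrsim\frac{\sqrt{pb}}{ab}\quad\text{if }r=1,\ pb\ge16C_0,\text{ and there is no drain or }\alpha a\ge10.\tag{10}$$

*Proof.* For (10), the block of $t_1$ consists of the bits at $t$. For (9), it consists of all bits in its copy. Lemma 4.3 supplies $\lambda$ when $r=1$.

Let $r>1$, and let $g_i$ be the value of $g(z_0,z_0)$ in the isolated copy $i$. By (8), $g_i\le2$. The equations on copy $j$ differ from those of the isolated copy only at $z_0$. Hence $v$ on that copy is the isolated solution multiplied by a scalar $J_j$. The equations at $z_0$ and $o$ give
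$$\alpha J_i(1+g_i)=\gamma v(o),\qquad rv(o)-\gamma\alpha\sum_iJ_ig_i=\alpha.$$
Solving them yields
$$J_j=\frac\gamma{R+(R-\gamma^2)g_j},\qquad R=r-\gamma^2\sum_{i\ne j}\frac{g_i}{1+g_i}\in[1,r].$$
Thus $J_j\ge\gamma/(3r)$. By Lemma 4.3(3), $J_j$ does not decrease when a bit of copy $j$ is raised within $\mathcal G$. Therefore $\lambda\gtrsim1/(r\alpha a^2b)$. □

For relative error we also need the sizes of the target values.

**Lemma 4.5.** *Let $r=1$ and let $x$ be typical.*

1. *Without a drain, every target has $\pi(t_1)\gtrsim p/(\alpha a)$, and the average over the targets is $\lesssim p/(\alpha a)$.*
2. *With a drain, and with the blocks used in (10), $\pi(t_1)\asymp pb\,\big(\frac1{\alpha Nb'}+\frac1{ab}\big)$.*

*Proof.* For a set $X$ that avoids the source, summing (1) over $X$ gives
$$\alpha\pi(X)=\gamma\sum_{u\in X,\ y\notin X,\ u\sim y}(v(y)-v(u)).\tag{11}$$
Let $X$ be the complement of sheet 0. By Lemma 4.2, each one in $x$ contributes between $1/(2ab)$ and $2/(ab)$ to the sum. Thus $\gamma q/(2\alpha)\le\pi(X)\le2q/\alpha$, where $q\asymp p$. This gives the average in claim 1. The lower bound follows from Lemma 4.3(1) by raising the ones of $x$ one at a time.

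For claim 2, let $S=\sum_\ell v(\ell_1)$. The equation at $t_1$ is
$$\pi(t_1)=\gamma S+\gamma\sum_{\ell:\,x_{t\ell}=1}(v(\ell_0)-v(\ell_1))\asymp S+\frac pa.\tag{12}$$
By symmetry, the drain hubs share a value $v_*$ of $v$, and the further nodes have value $\gamma v_*$. The mass $\pi_*$ of the drain therefore lies between $Nb'v_*$ and $2Nb'v_*$. Applying (11) to the drain gives $S=bv_*+\alpha\pi_*/(\gamma N)$. Since $\pi_*\le\pi(X)$ and $N\ge a$,
$$S\lesssim\frac{pb}{\alpha Nb'}+\frac pa.$$

Conversely, the drain has mass at most $2Nb'S/b$. The spokes on sheet 1 have mass at most $2NS$, and the hubs on sheet 1 have mass at most $aS+q$. So $\gamma q/(2\alpha)\le5Nb'S/b+q$, which gives $S\gtrsim pb/(\alpha Nb')$. Substitute both bounds into (12). □

### 4.3 Results for Undirected Graphs

**Theorem 4.6.** *In the parameter ranges of Table 1, each entry of the undirected column is a lower bound up to a constant factor. This holds for a single source, with cost measured by the expected number of queries.*

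*Proof.* We round $a$ and $b$ to positive multiples of 16, which affects only constants.

*Mean squared error.* Take $r=1$, no drain, $p=\alpha/2$ and $b\approx n/4$. Let $a$ be a large multiple of $M/n$. Square (9) and (10) and sum over the $a-1$ targets. The error is
$$\gtrsim\frac1{\alpha a^2b}+\frac\alpha{ab}\asymp\frac n{\alpha M^2}+\frac\alpha M.$$

*$L1$-error, first term.* Take $p=\alpha/2$ and $B=c_1\min\{m,1/(\alpha\epsilon^2)\}$. Set
$$a\approx\min\{\sqrt B,m/n\},\qquad b\approx B/a,\qquad r=\lfloor c_2n/b\rfloor.$$
For small $c_2$, the graph has at most $n$ nodes and $m$ edges. For $c_1$ small relative to $c_2^2$, we have $r\ge1$. The product $\alpha B$ is large by our assumptions on $\alpha$ and $\epsilon$.

Summing (9) over half of the targets gives $L1$-error $\gtrsim1/\sqrt{\alpha B}$, which exceeds $\epsilon$ for small $c_1$. The number of queries needed is therefore $\gtrsim rab\asymp\min\{m,n/(\epsilon\sqrt\alpha)\}$.

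*$L1$-error, second term.* Let $Q=c\min\{m,\alpha n/\epsilon^2\}$. We may assume that $Q$ exceeds a large multiple of $n/(\epsilon\sqrt\alpha)$, since otherwise the previous bound suffices. Then $\epsilon\le\alpha^{3/2}$, and so $\alpha Q/n$ is large. Take $r=1$, no drain, $p=\alpha/2$, $a\approx n/4$ and $b\approx Q/n$. By (10), the $L1$-error is $\gtrsim\sqrt{\alpha/b}$, which exceeds $\epsilon$ for small $c$.

*Relative error, first term.* Put $Q_1=\epsilon^{-1}\sqrt{n/(\alpha\mu)}$, which is at least $n$, and let $Q=c\min\{m,Q_1\}$. Take $r=1$, no drain, $a\approx\max\{16,8Q/n\}$ and $b\approx Q/a$. Choose $p$ so that
$$j:=pab=\min\{c_1/\epsilon^2,\ \alpha ab/2\}.$$
By (9), Lemma 4.5(1) and Markov's inequality, with probability more than $1/2$ a random target has value $\asymp j/(\alpha aQ)$ and error $\gtrsim\sqrt j/(\alpha aQ)$. For small $c_1$, its relative error exceeds $\epsilon$.

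Its value is $\gtrsim\min\{c_1/(\epsilon^2\alpha aQ),\,1/a\}$. We have $aQ\lesssim c/(\alpha\mu\epsilon^2)$ and $a\lesssim1+cn$. The value is therefore at least $\mu$ when $c$ is small relative to $c_1$. Hence $\Omega(Q)$ queries are needed.

*Relative error, second term.* Put
$$Q_2=\min\{m,\ 1/(\mu\epsilon^2),\ \epsilon^{-1}\sqrt{\alpha m/\mu}\}.$$
Fix a large constant $C_1$, then small constants $\nu$ and $c$, and then a large constant $C_2$. We may assume $Q_2\ge C_2Q_1$, since otherwise the previous bound suffices. This assumption and $\mu\ge\alpha/n$ give
$$\alpha^2n\ge\alpha^2m/n\ge C_2^2,\qquad\mu Q_2\ge C_2.\tag{13}$$
Use a drain with $N=\lfloor\nu n\rfloor$ and $b'=\lfloor m/(4N)\rfloor$. Set
$$Q=cQ_2,\quad k=C_1\mu\min\{\alpha m,Q\},\quad b\approx\max\{Q/N,\,2k/\alpha\},\quad a\approx Q/b,\quad p=k/b,$$
rounding $b$ up and $a$ down.

These parameters are admissible. By construction, $p\le\alpha/2$ and $a\le N$. We have $b\le b'$ because $k/\alpha\le C_1m/n$ and $Q\le cm$. The graph fits because $m/n^2$ is small. By (13), $k$ is large. Finally, $a\gtrsim\min\{N,\alpha n/C_1\}$, so (13) gives $\alpha a\ge10$.

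By Lemma 4.5(2), a typical target has value $\asymp C_1\mu$, which is at least $\mu$. By (10), its error is
$$\gtrsim\frac{\sqrt k}Q\ge\epsilon\mu\sqrt{C_1/c}.$$
For small $c$ this exceeds $\epsilon\pi(t_1)$. Hence $\Omega(Q_2)$ queries are needed. □

### 4.4 Results for Directed Graphs

**Theorem 4.7.** *In the parameter ranges of Table 1, each entry of the directed column is a lower bound up to a constant factor. This holds for a single source, even with in-neighbor queries.*

*Proof.* Use the two sheets of Section 4.2 without a drain. Give every pair $(h,\ell)$ a random bit, and direct all edges from spokes to hubs. Add a source $o$ with edges $o\to\ell_0$ and $h_0\to o$ for all $\ell$ and $h$.

Split the hubs into $r$ equal groups. The sheet-1 hubs of group $i$ point to a target $t_i$, which lies on its own directed 2-cycle. The bits of that group form the block of $t_i$. Let $q_i$ be their number of ones divided by $ab$, and let $q=\sum_iq_i$. Summing over returns to $o$ gives
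$$\pi(t_i)=\frac1{1+\gamma}\cdot\frac{\gamma^3q_i}{1-\gamma^3+\gamma^3q}.$$
On the set $\{q\le\alpha\}$, this value is $\asymp q_i/\alpha$, and raising a bit of block $i$ increases it by $\gtrsim1/(\alpha ab)$.

For a given $Q$, take $a=r\lceil\sqrt Q/r\rceil$ and $b=\lfloor Q/a\rfloor$. Lemma 4.1 shows that, with a small multiple of $Q$ queries, the error at a target is $\gtrsim\sqrt{pQ/r}/(\alpha Q)$. We use three settings, with $c_1$ small and $c$ small relative to $c_1$.

- For mean squared error, take $r=1$, $p=\alpha/2$ and $Q$ a large multiple of $M$. The squared error is $\gtrsim1/(\alpha M)$.
- For $L1$-error, take $Q=c\min\{m,n/(\alpha\epsilon^2)\}$, $p=\alpha/2$ and $r=\lfloor c_1\min\{n,\alpha Q\}\rfloor$. The total error is $\gtrsim\sqrt{r/(\alpha Q)}$, which exceeds $\epsilon$.
- For relative error, take $Q=c\min\{m,1/(\alpha\mu\epsilon^2)\}$, $r=1$ and $pQ=\min\{c_1/\epsilon^2,\alpha Q/2\}$. The target has value $\asymp p/\alpha$, which is at least $\mu$. Its relative error is $\gtrsim1/\sqrt{pQ}$, which exceeds $\epsilon$. □

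## 5 RELATED WORK

Applying power iterations after sampling is the idea of [1]. The closest relative of our propagation step is DistWalks by Jiang et al. [4], which recovers the values on a set of nodes from estimates on its boundary. DistWalks uses $\tilde O(m)$ queries for constant $\alpha$. Our additions are a core whose volume fits a sublinear budget, the variance bound that this core guarantees, and the sampled iteration outside it.

For constant $\alpha$ and $\epsilon$, the single-source complexity is $\tilde\Theta(\min\{m,1/\mu\})$ on both directed graphs [4, 5] and undirected graphs [6]. Table 1 shows that the two classes differ once these parameters vary. Reversibility, degree thresholds and hidden edge swaps are established tools in that line of work.

A separate line studies the degree-normalized guarantee $|\hat\pi(u)-\pi(u)|\le\zeta d_u$ [11]. Li et al. [12] recently obtained it with $\zeta^{-1-o(1)}$ work, assuming idealized linear solves. This does not imply our bounds. With $\zeta\approx1/M$ and $M\ll m$, the permitted error on a regular graph is much larger than $1/n$.

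Several ingredients of our proofs are classical. Edge sampling rates of the form $1/d_u+1/d_t$ come from spectral sparsification, which Lee [13] studied in sublinear time. Dagum et al. [14] choose sample sizes from a pilot estimate of the variance. Testing a Laplace equation against $\log v$ or $1/v$ is standard in potential theory. Our hard graphs are based on 2-lifts [15], and Lemma 4.1 adapts Erdős's antichain argument for the Littlewood–Offord problem [16].

## 6 CONCLUSION

In the ranges of Table 1, we have determined how far variance reduction can improve PPR estimation before the graph must be read in full. It gives polynomial gains on dense simple undirected graphs, and no polynomial worst-case gain on directed graphs.

The results are theoretical, and we have not optimized logarithmic factors. The new bounds improve on reading the graph only when the average degree exceeds about $1/\sqrt\alpha$. We make no claim about weighted graphs or about thresholds outside $[\alpha/n,1/n]$.
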